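# A Phase Transition in Meta-learning with Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly a meta-learner facing $N$ linear bandit tasks can approach the best policy that knows the task-distribution. The arms are the unit vectors, and each task is an unknown mean plus a bounded, rotation-invariant deviation. For every such deviation law and every horizon, the norm of the mean has a critical value. Below it, the minimax cumulative excess regret is $\Theta(\log N)$. Above it, the excess is $\Theta(\sqrt N)$. Thus learning the bias is asymptotically most expensive when the task variance is small relative to the mean. For two-round tasks we compute the threshold, show that the rate at the threshold is $\Theta(N^{1/3})$, and determine the rate throughout the critical window.

## 1 Introduction

In a stochastic linear bandit, the reward of an arm is a noisy linear function of its features (Abbasi-Yadkori et al., 2011). A recommender system meets one such task per user, and it should serve new users better as it meets more of them.

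Cella, Lazaric and Pontil (2020) obtain this kind of transfer by regularizing OFUL towards a bias vector. With the mean task $\bar w$ as bias, their transfer regret bound is governed by the task variance $\mathrm{Var}_{\bar w}$. With a bias estimated from $N$ tasks, the variance is replaced by $\mathrm{Var}_{\bar w}+\epsilon_N$. Their bounds on $\epsilon_N$ contain a sampling term of order $1/N$ and other terms that need not vanish, and they ask for better estimators.

If only the sampling term remained, the gap to the oracle bound would sum to $O(\log N)$ over $N$ tasks. We ask whether the actual regret of any meta-algorithm can approach the oracle's this fast. The answer is decided by a sharp threshold.

**Previous Work.** Biased regularization was studied for supervised tasks by Denevi et al. (2018). For bandits with Gaussian task-distributions, Bastani et al. (2022), Kveton et al. (2021), Basu et al. (2021) and Peleg et al. (2022) bound the cost of learning the prior by terms of order $\sqrt N$, up to logarithms. Their benchmarks are particular algorithms run with the true prior, or the regret bounds of those algorithms. In Peleg et al. (2022), the benchmark is itself forced to explore in every task. Our benchmark is the optimal policy, so the rates are not directly comparable. Simchowitz et al. (2021) bound the effect of a wrong prior linearly in total variation. Rusmevichientong and Tsitsiklis (2010) and Zhu et al. (2026) prove Bayesian lower bounds for a single task.

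That an optimal learner may stop experimenting goes back to Rothschild (1974). Informative and uninformative optimal decisions are known to separate logarithmic from square-root regret in pricing (Broder and Rusmevichientong, 2012) and control (Cassel et al., 2020; Ziemann and Sandberg, 2021). We borrow this viewpoint. Here a decision is a whole bandit policy, and the optimal one has no closed form in general.

**Contributions.** In Section 3 we define the critical norm $r_c$ and show that it grows like $\sqrt T$ with the horizon. In Sections 4 and 5 we prove the $\Theta(\sqrt N)$ and $\Theta(\log N)$ rates on its two sides. In Section 6 we show that the coefficient of $\sqrt N$ vanishes like $\sqrt{\|\bar w\|-r_c}$ for every horizon, and we obtain the $N^{1/3}$ rate for $T=2$. To our knowledge, the threshold and the behavior around it are new. The longer proofs are in the supplemental material.

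## 2 Learning Foundations

### 2.1 Linear Stochastic Bandits

Let $d,T,N\ge2$. A task is a vector $w\in\mathbb R^d$. In round $t\in[T]$, a policy picks a unit vector $x_t$ using past rewards and a random seed. It observes $y_t=x_t^\top w+\eta_t$, where the $\eta_t$ are independent standard Gaussians. Its pseudo-regret is $T\|w\|-\sum_t x_t^\top w$.

Let $V_t=\sum_{s\le t}x_sx_s^\top$ and $b_t=\sum_{s\le t}x_sy_s$. The likelihood ratio of the history under $w+\delta$ against $w$ is

$$\exp\Big(\sum_t\eta_t\,x_t^\top\delta-\tfrac12\delta^\top V_T\delta\Big),\qquad \eta_t=y_t-x_t^\top w. \tag{1}$$

For a unit vector $h$, let $P_h=I-hh^\top$. Let $\operatorname{dir}(u)=u/\|u\|$, with any unit vector as $\operatorname{dir}(0)$. For $u'\neq0$,

$$\|\operatorname{dir}(u)-\operatorname{dir}(u')\|\le 2\|u-u'\|/\|u'\|. \tag{2}$$

### 2.2 Learning-to-Learn with Isotropic Tasks

Given a distribution $\zeta$, let $\rho_\theta$ be the law of $\theta+z$ with $z\sim\zeta$.

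**Assumption 1 (Isotropic Deviations).** The tasks are independent draws from $\rho_{\bar w}$. The law $\zeta$ is invariant under orthogonal maps, and $S=\operatorname{ess\,sup}\|z\|$ is positive and finite. The mean is $\bar w=r\mu$, with $\|\mu\|=1$ and $r>S$.

This assumption holds throughout. We write $\mathrm{Var}_{\bar w}=\mathbb E\|z\|^2=d\sigma^2$ and $\mathrm{Var}_0=\mathbb E\|w\|^2=r^2+d\sigma^2$. For fixed $\zeta$, the condition $\mathrm{Var}_{\bar w}\ll\mathrm{Var}_0$ of Cella et al. (2020) says that $r$ is large.

Let $J_\pi(\theta)$ be the expected total reward of policy $\pi$ on a task from $\rho_\theta$, and let $J^*=\sup_\pi J_\pi$. The transfer regret of $\pi$ is $T\,\mathbb E\|w\|-J_\pi(\bar w)$. On task $j$, the transfer regret of a meta-algorithm therefore exceeds the oracle's by

$$\Delta_j=J^*(\bar w)-\mathbb E\sum_t x_{j,t}^\top w_j\ \ge 0 .$$

We study

$$\mathcal E_N(r)=\inf_{\text{meta-algorithms}}\ \sup_{\|\bar w\|=r}\ \sum_{j=1}^N\Delta_j .$$

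The meta-algorithm knows $N,T,\zeta$ and $r$, but not $\mu$. Conditionally on the earlier tasks, its behavior on task $j$ is a policy.

The constants $c,C>0$ may change from line to line. They depend only on $d,T,\zeta$ and a compact subinterval of $(S,\infty)$ containing $r$. The symbol $\asymp$ hides such constants.

### 2.3 Posterior Means

The *tilt* of $\zeta$ by $\beta\in\mathbb R^d$ and $V\succeq0$ is the probability measure proportional to $e^{\beta^\top z-z^\top Vz/2}\zeta(dz)$. Its covariance $\Sigma(\beta,V)$ is the derivative of its mean with respect to $\beta$.

Under $\rho_\theta$, the posterior of $z$ after $t$ rounds is the tilt by $(b_t-V_t\theta,V_t)$. Let $m_t(\theta)$ be the posterior mean of $w$. On every history, $\|m_t(\theta)-\theta\|\le S$ and

$$m_t(\theta)-m_t(\theta')=(I-\bar\Sigma V_t)(\theta-\theta'),\qquad \|\bar\Sigma\|\le S^2, \tag{3}$$

where $\bar\Sigma$ averages $\Sigma(b_t-V_t\vartheta,V_t)$ over $\vartheta$ in the segment $[\theta',\theta]$.

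The state $(b_t,V_t)$ has continuous rewards and transitions, and the arm set is compact. Backward induction therefore gives an optimal policy.

## 3 The Oracle and the Critical Norm

Fix a unit vector $\mu$. For a policy $\pi$ run on the centered task $z\sim\zeta$, define

$$G(\pi)=\mathbb E\sum_t x_t^\top z,\qquad D(\pi)=\mathbb E\sum_t(1-x_t^\top\mu),\qquad B(\pi)=\mathbb E\sum_t\|P_\mu x_t\|^2 .$$

Here $G$ is the gain from adapting to the task, while $D$ and $B$ measure the departure from $\mu$. We have $B\le 2D$, and $D=0$ implies $G=0$. The *critical norm* is

$$r_c=\sup\{G(\pi)/D(\pi):D(\pi)>0\}.$$

By symmetry, it depends only on $\zeta$ and $T$.

**Lemma 1 (Oracle Value).** We have $J^*(\theta)=v(\|\theta\|)$ for a convex, $T$-Lipschitz function $v$. The difference $v(r)-Tr$ is nonincreasing, and it is positive exactly when $r<r_c$. If $r\ge r_c$, always pulling $\mu$ is optimal, and every meta-algorithm satisfies

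$$\Delta_j\ge(r-r_c)\,\mathbb E\sum_t(1-x_{j,t}^\top\mu). \tag{4}$$

*Proof.* Subtracting $r\,x_t^\top\mu$ from each reward gives a bijection between policies for $\rho_{r\mu}$ and policies for $\zeta$. Under this bijection the expected reward is $Tr+G-rD$. This is affine in $r$, with slope $T-D\in[-T,T]$. All claims follow by taking the supremum and using the definition of $r_c$. ∎

To locate $r_c$, let $s$ be such that every tilt of the conditional law of $P_\mu z$ given $\mu^\top z$ has covariance at most $s^2I$. The choice $s=S$ always works.

**Theorem 1 (Location of the Threshold).** Every policy satisfies

$$G\le S\,D+s^2\sqrt{(1+s^2)T}\;B. \tag{5}$$

Moreover,

$$\sigma^2\sqrt{\frac{T-1}{1+\sigma^2}}\ \le\ r_c\ \le\ S+2s^2\sqrt{(1+s^2)T}.$$

The proof is in Appendix A. For long horizons $r_c\gg S$, so both sides of the threshold contain environments with $\mathrm{Var}_{\bar w}\ll\mathrm{Var}_0$.

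As an example, let $\zeta$ be $\mathcal N(0,s^2I)$ conditioned on $\|z\|\le2s\sqrt d$. This $s$ is admissible, because a density $e^{-U}$ with $U-\|\cdot\|^2/(2s^2)$ convex has covariance at most $s^2I$ (Brascamp and Lieb, 1976). Also $s^2\ge\sigma^2\ge s^2\,\mathbb P(\chi^2_{d+2}\le4d)\ge s^2/2$. If $s\le1$ and $T\ge d/s^2$, Theorem 1 gives

$$\frac12\,\frac{\mathrm{Var}_{\bar w}\sqrt T}{d}\le r_c\le10\,\frac{\mathrm{Var}_{\bar w}\sqrt T}{d}.$$

## 4 The Low Variance Regime

When $r>r_c$, the oracle only pulls $\mu$. To first order, this arm reveals nothing about the direction of the mean. By (4), the meta-learner must pay for that information.

**Theorem 2 (Square-Root Excess Regret).** If $r>r_c$, then

$$\frac13\Big(1-\frac{r_c}{r}\Big)\min\big\{rNT,\,(d-1)\sqrt{NT}\big\}\le\mathcal E_N(r)\le d\sqrt{8\Big(1+\frac{\mathrm{Var}_0}{d}\Big)NT}+C\log N .$$

*Proof.* The lower bound is a spherical form of the van Trees argument (Gill and Levit, 1995). Draw $\mu$ uniformly and index all rounds by $k\le n=NT$. Put

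$$\mathsf D=\mathbb E\sum_k(1-x_k^\top\mu),\qquad \mathsf B=\mathbb E\sum_k\|P_\mu x_k\|^2\le2\mathsf D.$$

Fix the seed and the deviations $z_1,\dots,z_N$, and let $p(y\mid\mu)$ be the density of all rewards. By (1), its spherical gradient in $\mu$ is $p\,U$, where $U=r\sum_k\eta_kP_\mu x_k$. Orthogonality of martingale increments gives $\mathbb E\|U\|^2=r^2\mathsf B$.

The function $\mu\mapsto x^\top\mu$ has spherical gradient $P_\mu x$ and spherical Laplacian $-(d-1)x^\top\mu$. For fixed $y$, the arms do not depend on $\mu$. Integration by parts in $\mu$ and Cauchy–Schwarz give

$$(d-1)(n-\mathsf D)=\mathbb E\Big[\sum_k(P_\mu x_k)^\top U\Big]\le\sqrt{n\mathsf B}\cdot r\sqrt{\mathsf B}\le2r\sqrt n\,\mathsf D .$$

Hence $\mathsf D\ge\frac13\min\{n,(d-1)\sqrt n/r\}$, and (4) gives the lower bound.

For the upper bound, let $\kappa=1+\mathrm{Var}_0/d$ and $M=\lceil d\sqrt{2\kappa NT}/r\rceil$. Start each task $j\le M$ with a uniformly random arm, at an excess cost of $r$. The vectors $Z_j=d\,x_{j,1}y_{j,1}$ are i.i.d., with mean $\bar w$ and $\mathbb E\|Z_j\|^2=d^2\kappa$.

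In every other round, pull $\operatorname{dir}(\hat w)$, where $\hat w$ averages the $Z_i$ of completed tasks. By (2), such a round costs at most $(2/r)\mathbb E\|\hat w-\bar w\|^2$. Charging $2rT$ for the first task, the total is at most

$$2rT+rM+\frac{2Td^2\kappa}{r}\Big(1+\log N+\frac NM\Big).$$

Substituting $M$ finishes the proof. ∎

If $r\ge2r_c$ and $\mathrm{Var}_0\le d$, the rate for large $N$ is $d\sqrt{NT}$ up to absolute constants.

## 5 The High Variance Regime

When $r<r_c$, the oracle explores for the sake of the current task. We show that this exploration suffices to learn the mean.

**Theorem 3 (Logarithmic Excess Regret).**

(i) If $r<r_c$, then $\mathcal E_N(r)\asymp\log N$. The constants are uniform on compact subintervals of $(S,r_c)$.

(ii) Let $S<r_1<r_2<r_c$. There is a meta-algorithm, told only that $r\in[r_1,r_2]$, with $\sup_\mu\sum_{j\le N}\Delta_j\le C_r\log N$ for almost every such $r$.

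### 5.1 A General Lower Bound

For any meta-algorithm, define

$$e_j=\mathbb E\big\|x_{j,T}-\operatorname{dir}(m_{j,T-1}(\bar w))\big\|^2,\qquad B_j=\mathbb E\sum_{i\le j}\sum_t\|P_\mu x_{i,t}\|^2,$$

where $m_{j,t}$ is the posterior mean in task $j$. We write $\bar e_j,\bar B_j,\bar\Delta_j$ for averages over uniform $\mu$.

**Lemma 2 (Error in the Last Round).** For every $r>S$,

$$\Delta_j\ge\frac{r-S}{2}\,e_j\qquad\text{and}\qquad \bar e_j\ge\frac{c}{\bar B_j+\sqrt j}.$$

The proof is in Appendix B. Since $\bar B_j\le jT$, the lemma gives $\mathcal E_N(r)\ge c\log N$ for every $r>S$.

### 5.2 Sampling the Bias

Let $S<r_1\le r_2<r_c$ and $\Theta=\{\theta:r_1\le\|\theta\|\le r_2\}$. A known norm corresponds to $r_1=r_2$. Constants in this subsection may depend on $r_1$ and $r_2$.

To *symmetrize* a policy about $h$, draw a uniformly random orthogonal map fixing $h$ and apply it to all the arms. Let $\pi_\theta$ be an optimal policy for $\rho_\theta$, symmetrized about $\operatorname{dir}(\theta)$. It remains optimal. Let $f_t(\theta)=x_t^\top m_{t-1}(\theta)$ be the reward predicted by the mean $\theta$.

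> **Algorithm 1 (Meta-Algorithm).** Fix a minimal $N^{-1/2}$-net $\Theta_N\subset\Theta$ and set $\gamma=1/(8(1+S^2))$. For $j=1,\dots,N$:
>
> 1. SAMPLE $\theta_j\in\Theta_N$ with probability $q_j(\theta)\propto\exp(-\gamma\sum_{i<j}L_i(\theta))$.
> 2. RUN $\pi_{\theta_j}$ on task $j$.
> 3. RECORD $L_j(\theta)=\sum_t(y_t-f_t(\theta))^2$ on the history of task $j$.

Sampling at the meta-level follows Kveton et al. (2021), and the analysis of tempered weights follows Zhang (2006). The quadratic plug-in loss below is analogous to that of Mania et al. (2019). The next two lemmas are proved in Appendix C.

**Lemma 3 (Regularity).**

(i) On any fixed ball, the gradient and Hessian of $J_\pi$ are bounded uniformly over policies $\pi$.

(ii) On every history, for all $\theta,\theta'$ and $\delta=\theta-\theta'$,

$$c\,\delta^\top V_T\delta\le\sum_t\big(f_t(\theta)-f_t(\theta')\big)^2\le C\|\delta\|^2 .$$

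**Lemma 4 (Optimal Policies with a Wrong Mean).** Let $\theta,\bar w\in\Theta$, and run $\pi_\theta$ on $\rho_{\bar w}$. Then:

(i) $\mathbb EV_T\succeq cI$.

(ii) $J^*(\bar w)-J_{\pi_\theta}(\bar w)\le(C+K_r)\|\theta-\bar w\|^2$. Here $K_r=0$ if $r_1=r_2$, and otherwise $K_r<\infty$ for almost every $r$.

*Proof of Theorem 3.* By Lemmas 2 and 4(ii), it remains to show that $\sum_j\mathbb E\|\theta_j-\bar w\|^2\le C\log N$.

Condition on the earlier tasks and on $\theta_j$, and fix $\theta\in\Theta_N$. Put

$$\varepsilon_t=y_t-f_t(\bar w),\qquad g_t=f_t(\theta)-f_t(\bar w),\qquad W=\sum_tg_t^2 .$$

Then $L_j(\theta)-L_j(\bar w)=W-2\sum_t\varepsilon_tg_t$.

Given the observed past, $\varepsilon_t$ is centered. By Hoeffding's lemma it is sub-Gaussian with variance proxy $1+S^2$. Hence $\mathbb E\exp(4\gamma\sum_t\varepsilon_tg_t-\gamma W)\le1$, and Cauchy–Schwarz gives

$$\mathbb E\,e^{-\gamma(L_j(\theta)-L_j(\bar w))}\le\big(\mathbb E\,e^{-\gamma W}\big)^{1/2}\le1-c\|\theta-\bar w\|^2. \tag{6}$$

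The last step uses $W\le C$ and $\mathbb EW\ge c\|\theta-\bar w\|^2$, which follow from Lemmas 3(ii) and 4(i).

Define

$$\Phi_j=|\Theta_N|^{-1}\sum_{\theta\in\Theta_N}\exp\Big(-\gamma\sum_{i\le j}(L_i(\theta)-L_i(\bar w))\Big).$$

By (6) and Jensen's inequality,

$$\mathbb E\log(\Phi_j/\Phi_{j-1})\le-c\,\mathbb E\sum_\theta q_j(\theta)\|\theta-\bar w\|^2=-c\,\mathbb E\|\theta_j-\bar w\|^2 .$$

At the net point nearest to $\bar w$, Lemma 3(ii) gives $W\le C/N$ in every task. Keeping only this point in $\Phi_N$ yields

$$\mathbb E\log\Phi_N\ge-\log|\Theta_N|-C\ge-C\log N.$$

Since $\Phi_0=1$, summing over $j$ finishes the proof. ∎

## 6 The Critical Regime

### 6.1 Approaching the Threshold

**Theorem 4 (Vanishing Coefficient).** Suppose $r_c>S$. For all $r\in[r_c,r_c+1]$,

$$\mathcal E_N(r)\ge c\sqrt{(r-r_c)N}\quad\text{for all }N,\qquad\limsup_{N\to\infty}\frac{\mathcal E_N(r)}{\sqrt N}\le C\sqrt{r-r_c}.$$

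The proof is in Appendix D. In particular, $\mathcal E_N(r_c)=o(\sqrt N)$. Theorems 2–4 together give the following characterization.

**Corollary 1.** $\mathcal E_N(r)$ has order $\sqrt N$ if and only if $r>r_c$.

### 6.2 Two-Round Tasks

Let $z^{(1)}$ be the first coordinate of $z\sim\zeta$, and let $\eta$ be an independent standard Gaussian. Define

$$\xi=\mathbb E[z^{(1)}\mid z^{(1)}+\eta],\qquad\psi(r)=\mathbb E\frac{\xi^2}{r^2-\xi^2}\quad(r>S).$$

**Theorem 5 (Critical Window).** Let $T=2$, and suppose that $\psi$ exceeds $1$ somewhere on $(S,\infty)$. Then $r_c$ is the unique solution of $\psi(r)=1$. There is $\epsilon_0>0$ such that, uniformly over $N$ and $|\epsilon|\le\epsilon_0$,

$$\mathcal E_N(r_c+\epsilon)\asymp\begin{cases}N^{1/3}+\sqrt{\epsilon N},&\epsilon\ge0,\\[2pt] |\epsilon|^{-1}\log\big(1+|\epsilon|N^{1/3}\big),&\epsilon<0.\end{cases}$$

The proof is in Appendix E. The rate is thus $N^{1/3}$ in a window of width $N^{-1/3}$ around $r_c$. At the threshold, exploring by an amount $a$ yields information of order $a$ but costs only $a^2$. On task $j$, this cost balances the estimation error $1/(ja)$ at $a=j^{-1/3}$.

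**Example.** Let $d=2$, and let $\zeta$ be uniform on the circle of radius $S$. Taking $S$ large is equivalent to taking the noise small. Since $\mathbb E(\xi-z^{(1)})^2\le1$, the variable $\xi/S$ converges in law to the cosine of a uniform angle as $S\to\infty$. For $\lambda>1$, it follows that

$$\psi(\lambda S)\longrightarrow\frac{\lambda}{\sqrt{\lambda^2-1}}-1.$$

So Theorem 5 applies for all large $S$, and $r_c/S\to2/\sqrt3$.

## 7 Conclusions and Future Work

Better estimation of the bias can bring the cumulative gap to the oracle down to $\log N$ when $r<r_c$, and no further. When $r>r_c$, no choice of estimator or within-task algorithm improves on $\sqrt N$. This does not conflict with the bounds of Cella et al. (2020), which control the regret only up to multiplicative factors.

Algorithm 1 is not computationally efficient, and our constants in Theorem 3 can be exponentially large or small in a power of $T$. Their correct dependence on $d$ and $T$ is open. For $T\ge3$, we have only placed the rate at the threshold between $\log N$ and $o(\sqrt N)$. It would also be valuable to know how much of the transition survives without rotation invariance.

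# Supplemental Material

## A Proof of Theorem 1

**Upper bound.** Let $u_t=P_\mu x_t$. Let $n_t$ be the conditional mean of $P_\mu z$ given $\mu^\top z$, the seed and the first $t$ rewards. This is a martingale, and $n_0=0$ by symmetry. Since $\mathbb Ez=0$,

$$G=\mathbb E\sum_t(x_t-\mu)^\top z\le SD+\sum_t\mathbb E\,u_t^\top n_{t-1}.$$

Given $\mu^\top z$, observing $y_t$ amounts to observing $o_t=u_t^\top z+\eta_t$, whose conditional variance is at most $1+s^2$. The derivative of $n_t$ with respect to $o_t$ is a tilted covariance matrix times $u_t$. So $n_t$ is an $s^2\|u_t\|$-Lipschitz function of $o_t$, and

$$\mathbb E\|n_t-n_{t-1}\|^2\le s^4(1+s^2)\,\mathbb E\|u_t\|^2.$$

Summing gives $\mathbb E\|n_t\|^2\le s^4(1+s^2)B$. Also $\sum_t(\mathbb E\|u_t\|^2)^{1/2}\le\sqrt{TB}$, so Cauchy–Schwarz yields (5). The upper bound on $r_c$ follows from $B\le2D$.

**Lower bound.** Fix a unit vector $e\perp\mu$, and put $x(\phi)=\mu\cos\phi+e\sin\phi$ and $a=((T-1)(1+\sigma^2))^{-1/2}$. Pull $x(\phi)$ first, and pull $x(a\phi y_1)$ in all later rounds.

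The symmetry $(z,\eta_1)\mapsto(-z,-\eta_1)$ gives $\mathbb E[\cos(a\phi y_1)\,\mu^\top z]=0$. Moreover, $\mathbb E[y_1e^\top z]=\sigma^2\sin\phi$ and $\mathbb Ey_1^2=1+\sigma^2$. As $\phi\to0$,

$$G=(T-1)a\sigma^2\phi^2+O(\phi^3),\qquad D=\phi^2+O(\phi^4).$$

The ratio tends to the stated bound. ∎

## B Proof of Lemma 2

Write $m=m_{j,T-1}(\bar w)$. Replacing the last arm by $\operatorname{dir}(m)$ gives another policy. It raises the expected reward by

$$\mathbb E\big[\|m\|-x_{j,T}^\top m\big]=\tfrac12\mathbb E\big[\|m\|\,\|x_{j,T}-\operatorname{dir}(m)\|^2\big]. \tag{7}$$

Since $\|m\|\ge r-S$, the first claim follows. We prove the second in three steps.

**Step 1: large tilts have small covariance.** Let $0\preceq V\preceq TI$ and $u=\operatorname{dir}(\beta)$. The tilt by $(\beta,V)$ has density at most $e^{TS^2/2}$ with respect to the tilt by $(\beta,0)$. Since $\|z-Su\|^2\le2S(S-u^\top z)$,

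$$\|\Sigma(\beta,V)\|\le2Se^{TS^2/2}\big(S-\mathbb E_{\beta,0}\,u^\top z\big).$$

The right side depends only on $\|\beta\|$. It tends to zero as $\|\beta\|\to\infty$, because $S$ is the essential supremum of $u^\top z$. Choose $K$ so that it is at most $(r-S)/(8rT)$ whenever $\|\beta\|\ge K$.

Let $A$ be the event that $\|b_{T-1}\|\ge K+rT$ in task $j$. Given $w_j$ and the history up to the choice of $x_{T-1}$, the variable $x_{T-1}^\top b_{T-1}$ is Gaussian with variance one. So $A$ has probability at least

$$p=\mathbb P(|\mathcal N(0,1)|\ge K+rT)>0$$

under every mean.

**Step 2: on $A$, different means call for different arms.** Let $\mu,\mu'$ be unit vectors at angle $\alpha$, small enough that $r\cos(\alpha/2)-S\ge(r-S)/2$. Put $\delta=r(\mu-\mu')$. Let $m,m'$ be the two posterior means computed from the same history.

The unit vector $n=\operatorname{dir}(\mu+\mu')$ is orthogonal to $\delta$ and satisfies $n^\top m\ge(r-S)/2$. Hence $\|m\wedge\delta\|\ge(r-S)\|\delta\|/2$, where $\|\cdot\wedge\cdot\|$ is the area of the parallelogram spanned by two vectors. On $A$, equation (3), Step 1 and $\|m\|\le2r$ give

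$$\|m\wedge m'\|=\|m\wedge(\delta-\bar\Sigma V_{T-1}\delta)\|\ge(r-S)\|\delta\|/4 .$$

Therefore, on $A$,

$$\|\operatorname{dir}(m)-\operatorname{dir}(m')\|\ge\|m\wedge m'\|/(4r^2)\ge c\alpha.$$

**Step 3: two-point comparison.** Let $\mathbb P_\mu$ be the law of the histories of the first $j$ tasks. By Step 2,

$$e_j(\mu)+e_j(\mu')\ge c\alpha^2\int_A\min(d\mathbb P_\mu,d\mathbb P_{\mu'})\ge c\alpha^2\big(p-\mathrm{TV}(\mathbb P_\mu,\mathbb P_{\mu'})\big).$$

Revealing $z_1,\dots,z_j$ can only increase the KL divergence. Equation (1) and the bound $|x^\top(\mu-\mu')|\le\alpha\|P_\mu x\|+\alpha^2/2$ then give

$$\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu'})\le r^2\big(\alpha^2B_j(\mu)+jT\alpha^4\big).$$

Average over a uniformly random pair $(\mu,\mu')$ at angle $\alpha$. Both marginals are uniform, so Pinsker's and Jensen's inequalities give

$$2\bar e_j\ge c\alpha^2\Big(p-r\sqrt{\alpha^2\bar B_j+jT\alpha^4}\Big).$$

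Take $\alpha^2=c_0/(\bar B_j+\sqrt j)$. For a small enough constant $c_0$, Step 2 applies and the bracket is at least $p/2$. ∎

## C Proofs of Lemmas 3 and 4

**Proof of Lemma 3(i).** Fix $w$ and a unit vector $e$. Put $a=\sum_tx_t$, $H=\sum_t\eta_te^\top x_t$ and $Q=e^\top V_Te$. By (1), the first two derivatives of the expected reward at $w$ in direction $e$ are

$$\mathbb E[Ha^\top w+a^\top e]\qquad\text{and}\qquad\mathbb E[(H^2-Q)a^\top w+2Ha^\top e].$$

Both are bounded on bounded sets of $w$, because $\|a\|\le T$ and $\mathbb EH^2=\mathbb EQ\le T$. Now average over $w=\theta+z$. ∎

**Proof of Lemma 3(ii).** Put $g_t=f_t(\theta)-f_t(\theta')$ and $\ell_t=\sum_{s\le t}|x_s^\top\delta|$. By (3),

$$|g_t-x_t^\top\delta|\le S^2\|V_{t-1}\delta\|\le S^2\ell_{t-1}.$$

This gives $|g_t|\le(1+S^2T)\|\delta\|$, and hence the upper bound. It also gives $\ell_t\le(1+S^2)\ell_{t-1}+|g_t|$. Therefore

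$$\delta^\top V_T\delta\le\ell_T^2\le T(1+S^2)^{2T}\sum_tg_t^2 .\qquad∎$$

**Proof of Lemma 4(i).** Write $\theta=r'h$ with $\|h\|=1$, and first run $\pi_\theta$ on $\rho_\theta$. Symmetrization gives

$$\mathbb E_\theta V_T=\lambda_0hh^\top+\frac{B}{d-1}P_h,\qquad B=\mathbb E_\theta\sum_t\|P_hx_t\|^2 .$$

By (7), an optimal policy ends with $\operatorname{dir}(m_{T-1}(\theta))$. Hence $\lambda_0\ge((r'-S)/(r'+S))^2$. Since $h^\top w>0$, Lemma 1 gives

$$0<v(r_2)-Tr_2\le v(r')-Tr'=\mathbb E_\theta\sum_t(x_t-h)^\top w\le S\sqrt{TB}.$$

Thus $\mathbb E_\theta V_T\succeq cI$.

We now change the mean from $\theta$ to $\bar w$, keeping $z$ fixed. The likelihood ratio (1) has second moment at most $e^{T\|\theta-\bar w\|^2}\le C$. For a unit vector $e$ and $Q=e^\top V_Te\in[0,T]$, Cauchy–Schwarz gives

$$c^2\le(\mathbb E_\theta Q)^2\le C\,\mathbb E_{\bar w}Q^2\le CT\,\mathbb E_{\bar w}Q.\qquad∎$$

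**Proof of Lemma 4(ii).** The function $J_{\pi_\theta}$ lies below $v(\|\cdot\|)$ and touches it at $\theta=r'h$. Its gradient there is therefore $gh$, where $g$ is a subgradient of $v$ at $r'$. In particular $|g|\le T$. By Lemma 3(i),

$$J^*(\bar w)-J_{\pi_\theta}(\bar w)\le\big[v(r)-v(r')-g(r-r')\big]+gr(1-h^\top\mu)+C\|\theta-\bar w\|^2 .$$

By (2), the middle term is at most $(2T/r)\|\theta-\bar w\|^2$. The bracket vanishes if $r'=r$.

In general, convexity bounds the bracket by $(v'_+(r)-g)(r-r')$, where $v'_+$ is the right derivative. The bounded monotone function $v'_+$ is differentiable at almost every $r$. For such an $r$, there is $K_r<\infty$ with $|v'_+(u)-v'_+(r)|\le K_r|u-r|$ for all $u>0$. Since $g$ lies between $v'_+(r'-)$ and $v'_+(r')$, the bracket is at most $K_r(r-r')^2\le K_r\|\theta-\bar w\|^2$. ∎

## D Proof of Theorem 4

Put $\epsilon=r-r_c\in[0,1]$.

**Lower bound.** Assume $\epsilon>0$ and let $X=\sum_j\bar\Delta_j$. By (4), $\bar B_N\le2X/\epsilon$. Lemma 2 gives

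$$X\ge\frac{cN}{2X/\epsilon+\sqrt N},$$

and so $X\ge c\sqrt{\epsilon N}$.

**A cheap exploring policy.** Fix $0<\iota<(r_c-S)/2$. Choose a policy $\pi$ for $\zeta$ with $D>0$ and $G\ge(r_c-\iota)D$. Symmetrize it about its reference direction, which leaves $G,D,B$ unchanged. By (5), $B\ge cD$.

For a unit vector $h$, let $\pi^h$ be $\pi$ rotated to the reference direction $h$ and fed the rewards $y_t-rx_t^\top h$. Then $J_{\pi^h}(rh)\ge Tr-(\epsilon+\iota)D$. By symmetry, the gradient of $J_{\pi^h}$ at $rh$ is parallel to $h$. Since $h^\top(\mu-h)=-\|h-\mu\|^2/2$, Lemma 3(i) gives

$$J^*(\bar w)-J_{\pi^h}(\bar w)\le(\epsilon+\iota)D+C\|h-\mu\|^2. \tag{8}$$

**A one-step estimator.** From a task played with $\pi^h$, compute

$$U=\sum_t\big(y_t-f_t(rh)\big)P_hk_t,\qquad k_t=\nabla f_t(rh).$$

By symmetry, $\mathbb E_{rh}\sum_tP_hk_tk_t^\top=\nu P_h$ for a scalar $\nu$ that does not depend on $h$. Letting $\theta'\to\theta=rh$ in Lemma 3(ii) shows that $\nu\ge cB\ge cD$.

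The first two derivatives of $f_t$ are bounded uniformly over histories, because $z$ is bounded. By (1) and Pinsker's inequality, the expectation of a bounded function of the history is Lipschitz in the mean. Finally, $y_t-f_t(\bar w)$ is a martingale difference with conditional variance at most $1+S^2$. Write $y_t-f_t(rh)$ as this difference plus $f_t(\bar w)-f_t(rh)$. These three facts give

$$\mathbb E_{\bar w}U=\nu P_h\bar w+O(\|h-\mu\|^2),\qquad\mathbb E_{\bar w}\|U\|^2\le C\nu+O(\|h-\mu\|). \tag{9}$$

**The meta-algorithm.** Below, $O(\cdot)$ and $o(\cdot)$ are uniform in $\mu$ but may depend on $\pi$, whereas $C$ does not depend on $\pi$ or $\iota$. For large $N$, proceed in three stages.

1. Use $\lceil N^{1/3}\rceil$ tasks to collect the vectors $Z_j$ of Theorem 2, and let $h$ be the direction of their average. This costs $O(N^{1/3})$. Since $Z_j$ has a finite fourth moment, (2) gives $\mathbb E\|h-\mu\|^4=O(N^{-2/3})$.

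2. Run $\pi^h$ on $M=\lceil D^{-1}\sqrt{N/(\epsilon+\iota)}\rceil$ tasks. By (8), this costs at most $\sqrt{(\epsilon+\iota)N}+o(\sqrt N)$. Let $\bar U$ be the average of the resulting copies of $U$, and set $\hat w=rh+\bar U/\nu$. We have $\bar w=rh+P_h\bar w+O(\|h-\mu\|^2)$, so (9) gives
$$\mathbb E\|\hat w-\bar w\|^2\le\frac{C}{DM}+o(N^{-1/2}).$$

3. Pull $\operatorname{dir}(\hat w)$ in all remaining rounds. By (2), this costs at most $C\sqrt{(\epsilon+\iota)N}+o(\sqrt N)$.

Hence $\limsup_N\mathcal E_N(r)/\sqrt N\le C\sqrt{\epsilon+\iota}$. Now let $\iota\to0$. ∎

## E Proof of Theorem 5

**The oracle.** By symmetry about the first arm, $m_1(\bar w)=\bar w+\xi x_1$. Here $\xi$ has the law defined in Section 6.2, whatever $x_1$ is. This law is symmetric and supported in $[-S,S]$. It is nondegenerate because $\mathbb E[\xi(z^{(1)}+\eta)]=\sigma^2>0$.

If $1-x_1^\top\mu=a\in[0,2]$, the best expected total reward is

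$$F(a)=r(1-a)+\mathbb E\sqrt{(r+\xi)^2-2ra\xi}.$$

Differentiating and using the symmetry of $\xi$,

$$F(0)=2r,\qquad F'(0)=r(\psi(r)-1),\qquad F''(a)=-r^2\,\mathbb E\frac{\xi^2}{((r+\xi)^2-2ra\xi)^{3/2}}.$$

In particular $-F''\asymp1$. So $v(r)>2r$ exactly when $\psi(r)>1$. Since $\psi'<0$ and $\psi(\infty)=0$, Lemma 1 identifies $r_c$ as the root of $\psi=1$.

Let $r=r_c+\epsilon$, and let $a^*$ maximize $F$. For small $\epsilon_0\le1$, we have $a^*=0$ if $\epsilon\ge0$. If $\epsilon<0$, we have $a^*\asymp|\epsilon|$ and $a^*\le1/2$. In both cases,

$$F(a^*)-F(a)\asymp\epsilon_+a+(a-a^*)^2,\qquad\epsilon_+=\max(\epsilon,0).$$

With $A_j=1-x_{j,1}^\top\mu$, equation (7) now gives

$$\Delta_j\asymp\epsilon_+\mathbb EA_j+\mathbb E(A_j-a^*)^2+e_j. \tag{10}$$

Define $\Lambda(u)=\log(1+a^*u)/a^*$, with $\Lambda(u)=u$ if $a^*=0$. It suffices to show that

$$\mathcal E_N(r)\asymp\Lambda(N^{1/3})+\sqrt{\epsilon_+N}.$$

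**Lower bound.** Theorem 4 supplies the term $\sqrt{\epsilon_+N}$. For the other term, let $X=\sum_j\bar\Delta_j$. Lemma 2 with $j=1$ gives $X\ge c$.

We have $\|P_\mu x_{j,1}\|^2\le2A_j$ and $\|P_\mu\operatorname{dir}(m_{j,1})\|\le\frac{S}{r-S}\|P_\mu x_{j,1}\|$. Hence

$$\bar B_j\le C\sum_{i\le j}\big(\overline{\mathbb EA_i}+\bar e_i\big).$$

By (10) and Cauchy–Schwarz, $\sum_{i\le j}\overline{\mathbb EA_i}\le ja^*+C\sqrt{jX}$. Also $\sum_{i\le j}\bar e_i\le\min(4j,CX)\le C\sqrt{jX}$. Lemma 2 therefore yields

$$X\ge c\sum_{j=1}^N\frac1{ja^*+\sqrt{jX}}\ge c\int_0^N\frac{du}{ua^*+\sqrt{uX}}=2c\,\Lambda\big(\sqrt{N/X}\big).$$

For the middle step, the integrand on $[j-1,j]$ is at most twice its value at $j$ when $j\ge2$. The integral over $[0,1]$ is at most $2/\sqrt X\le C/(a^*+\sqrt X)$.

If $X\le N^{1/3}$, the display gives $X\ge c\Lambda(N^{1/3})$. Otherwise $X>N^{1/3}\ge\Lambda(N^{1/3})$.

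**Upper bound.** Fix a nonincreasing sequence $a_j\in(0,1/2]$. On task $j$, given a unit vector $h_j$, draw $u$ uniformly among the unit vectors orthogonal to $h_j$. Pull

$$x_{j,1}=(1-a_j)h_j+\sqrt{a_j(2-a_j)}\,u,\qquad x_{j,2}=\operatorname{dir}\big(m_{j,1}(rh_j)\big).$$

The conditional second moment of the first arm is

$$Q_j=(1-a_j)^2h_jh_j^\top+\frac{a_j(2-a_j)}{d-1}P_{h_j}.$$

Given the past, $Z_j=Q_j^{-1}x_{j,1}y_{j,1}$ has mean $\bar w$ and second moment at most $C\operatorname{tr}Q_j^{-1}\le C/a_j$. Set $h_j=\operatorname{dir}(\sum_{i<j}Z_i)$. Orthogonality of martingale increments and (2) give

$$\mathbb E\|h_j-\mu\|^2\le\frac{C}{ja_j}.$$

By (2) and (3), $e_j\le C\,\mathbb E\|h_j-\mu\|^2$. Moreover, $A_j=a_j+x_{j,1}^\top(h_j-\mu)$. So $|A_j-a_j|\le\|h_j-\mu\|$ and $\mathbb EA_j\le a_j+\frac12\mathbb E\|h_j-\mu\|^2$. Equation (10) becomes

$$\Delta_j\le C\Big(\epsilon_+a_j+(a_j-a^*)^2+\frac1{ja_j}\Big).$$

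If $\epsilon>0$, take $a_j=\frac12\min\{j^{-1/3},(\epsilon j)^{-1/2}\}$. Then $\Delta_j\le C(j^{-2/3}+\sqrt{\epsilon/j})$, which sums to at most $C(N^{1/3}+\sqrt{\epsilon N})$.

If $\epsilon\le0$, take $a_j=\max\{a^*,\frac12j^{-1/3}\}$. Then $(a_j-a^*)^2\le1/(ja_j)$, and

$$\sum_{j\le N}\Delta_j\le C\int_0^N\frac{du}{a^*u+u^{2/3}}=3C\,\Lambda(N^{1/3}).\qquad∎$$
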